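\documentclass[aps,amsmath,amssymb]{revtex4}
\usepackage{bm}

\newcommand{\Tr}{\mathop{\mathrm{Tr}}}
\newcommand{\diag}{\mathop{\mathrm{diag}}}
\newcommand{\Cov}{\mathop{\mathrm{Cov}}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cE}{{\cal E}}
\newcommand{\Rr}{\bm{R}_{\mathrm{r}}}
\newcommand{\Rt}{\bm{R}_{\mathrm{t}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newenvironment{pf}{\par\noindent{\it Proof.}\ }{\hfill$\square$\par\medskip}

\begin{document}

\title{Random eigenvectors are asymptotically optimal for the integer-order
Gallager functions of MIMO channels with Ginibre-class inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
For non-Gaussian inputs, the performance of a MIMO channel depends on the
eigenvectors of its cross-correlation matrix. Hatabu, Takeda, and Kabashima
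found, to fourth order in the correlation strength, that the matrix
integration formula, which presumes Haar distributed eigenvectors, bounds the
mutual information from above. We prove the corresponding statement, with no
expansion, at every positive integer replica number $n$. The replicated free
energy is then Gallager's function of order $n$, and $n=1$ gives the cutoff
rate. The input symbols are assumed to be i.i.d., of finite power, invariant
under a nonreal phase rotation, and subject to a positivity condition of
Ginibre type. Untruncated Gaussian distributions on the square and hexagonal
lattices and circular Gaussian scale mixtures qualify. For such inputs, at
every noise level and for every spectrum, the replica-symmetric formula is an
upper bound for every matrix. With $K$ transmission antennas, fixed $n$, and
bounded norm, Haar eigenvectors attain it within $O(\ln K)$ nats in total.
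Optimal linear precoding thereby reduces to a concave power allocation
followed by a random rotation. For the non-Gaussian inputs in the class,
nearest-neighbor correlation loses an amount proportional to $K$. Uniform
square QAM lies outside the class. For its cutoff rate we show that Haar
eigenvectors are optimal up to an error per antenna that decays exponentially
in the smallest eigenvalue. The limit $n\to0$, which gives the mutual
information, is not covered.
\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{sec:intro}

Statistical mechanics has supplied many of the formulas by which large
communication systems are evaluated \cite{Nishimori,Tanaka}. These formulas
describe typical members of random ensembles. Much less is known about how a
random system compares with the best structured system that a designer could
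build from the same resources.

We make such a comparison for the multiple-input multiple-output (MIMO)
channel
\begin{equation}
\bm r=\bm H\bm b+\sigma\bm\eta ,\qquad
\bm R\equiv\bm H^\dag\bm H/\sigma^2 .
\label{eq:model}
\end{equation}
The vector $\bm b\in\C^K$ has independent and identically distributed
(i.i.d.) components, the receiver knows the $L\times K$ matrix $\bm H$, and
$\bm\eta$ is standard complex Gaussian noise. Performance depends on $\bm H$
only through the cross-correlation matrix $\bm R$. If the eigenvectors of
$\bm R$ are Haar distributed, the replica method and the matrix integration
formula \cite{IZ,MPR,GM} express the mutual information through the spectrum
alone \cite{TUK,THK}. Published proofs of this expression include those for
products containing a Gaussian factor \cite{BMMK} and for high temperature
\cite{LFSW}.

Physical channels need not have Haar eigenvectors. A standard example is the
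Kronecker model $\bm H=\sqrt{\Rr}\,\bm\Xi\sqrt{\Rt}$, where $\bm\Xi$ is an
i.i.d.\ Gaussian matrix and $\Rr,\Rt$ are deterministic. Hatabu, Takeda, and
Kabashima \cite{HTK} examined the error made by replacing $\Rt$ with a
randomly rotated copy. For a class of symmetric inputs that includes
quadrature phase shift keying (QPSK), they found that the error starts at
fourth order in the correlation strength. At that order the rotated channel
has the larger mutual information. Their numerical results for tridiagonal
$\Rt$ show the same ordering.

This observation raises a general question: does the matrix integration
formula bound the performance of \emph{every} matrix with the given spectrum?
The question is also one of design, because a unitary precoder can give
$\bm R$ any eigenvectors at no cost in power. In the theory of precoding for
non-Gaussian inputs, the left singular vectors of the optimal precoder are
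known and its singular values have been characterized, but the right singular
vectors are the difficult part \cite{PP}. They have been sought by pairing
subchannels \cite{MVHC} and by numerical optimization of bounds built from
pairwise distances \cite{ZXWL}. The replica analysis of Ref.~\cite{KT}
optimizes the spectrum within rotationally invariant ensembles. Comparisons of
two particular choices of eigenvectors, including comparisons of cutoff rates,
are reviewed in Ref.~\cite{CSW}. We know of no earlier result that determines,
at all noise levels and for all spectra, the large-system optimum over all
eigenvectors for a discrete input.

We answer the question at every positive integer replica number $n$, for a
class of inputs that we call admissible. The class contains the untruncated
Maxwell--Boltzmann constellations \cite{KP} on the square and hexagonal
lattices, as well as sparse laws such as the Bernoulli--Gaussian law. At
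integer $n$ the replicated free energy is Gallager's function, which governs
the cutoff rate and the exponents of random coding, expurgation, and list
decoding \cite{Gallager}. Theorem~\ref{th:main} states that the
replica-symmetric formula is an upper bound for every matrix of every size,
and that Haar eigenvectors attain it up to a logarithmic term. No restriction
is placed on the noise level, the spectrum, or the number of saddle points.
Theorem~\ref{th:loss} bounds the loss of localized eigenvectors from below.
For sparse matrices and non-Gaussian admissible inputs, the loss is at least a
constant times $\sum_{k\ne l}|R_{kl}|^4$, whether the correlation is weak or
strong.

These results fall short of the original question in two respects. They do not
reach the limit $n\to0$, which gives the mutual information. They also cover
uniform finite constellations only for $n=1$ and only approximately. Some
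condition on the input is necessary, since we show that the bound at $n=1$
fails for QPSK at low signal-to-noise ratio (SNR).

The central step is an inequality for the exponential of an \emph{indefinite}
quadratic form. Its ingredients have earlier sources. Positivity in duplicated
variables is due to Ginibre \cite{Ginibre}. For lattice Gaussians, the
positivity and its consequence for fourth moments were established by Regev
and Stephens-Davidowitz \cite{RSD}. Repeated doubling followed by the central
limit theorem is a known route to Gaussian extremality \cite{Carlen,GN}.
Related comparison inequalities for Gaussian mixtures appear in
Ref.~\cite{ENT}.

Section~\ref{sec:analysis} defines the inputs and derives the main results.
Section~\ref{sec:precoder} applies them to precoding. Section~\ref{sec:ex}
treats sparse correlation, the Kronecker channel, and uniform constellations.
Section~\ref{sec:sum} is a summary, and the Appendix proves
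Theorem~\ref{th:loss}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Analysis}
\label{sec:analysis}

\subsection{Replicated free energy and admissible inputs}

Information is measured in nats, $\|\cdot\|$ is the operator norm, and
$\bm A\succeq\bm B$ means that $\bm A-\bm B$ is positive semidefinite. Let $P$
be the law of one symbol and let $p(\bm r|\bm b)$ be the channel density.
Gallager's function of order $n$ is
\begin{equation}
E_n(\bm R)=-\ln\int d\bm r
\left[\int P^{\otimes K}(d\bm b)\,p(\bm r|\bm b)^{1/(n+1)}\right]^{n+1}.
\end{equation}
The cutoff rate is $E_1(\bm R)$, and the expurgated function of real order
$\varrho\ge1$ is $\varrho E_1(\bm R/\varrho)$. Up to a factor independent of
$\bm H$, the replicated partition function $\int d\bm r\,Z^{n+1}(\bm r)$ of
Ref.~\cite{HTK} equals $\exp[-E_n((n+1)\bm R)]$.

From now on $n$ is a positive integer. Introduce independent replicas
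$\bm b^0,\ldots,\bm b^n$ with average $\bar{\bm b}$. The Gaussian integral over
$\bm r$ leaves
$\exp[-(n+1)^{-1}\sum_a(\bm b^a-\bar{\bm b})^\dag\bm R(\bm b^a-\bar{\bm b})]$.
Let $\bm O$ be a real $(n+1)\times n$ matrix whose orthonormal columns are
orthogonal to $(1,\ldots,1)^T$, and set
$\bm u=(\bm b^0,\ldots,\bm b^n)\bm O/\sqrt{n+1}$. Then
\begin{equation}
e^{-E_n(\bm R)}=\Ex\exp\left(-\Tr\bm u^\dag\bm R\bm u\right).
\label{eq:rep}
\end{equation}
The rows of the $K\times n$ matrix $\bm u$ are i.i.d. We denote their law on
$\C^n$ by $\nu$.

Let $X,X'$ be independent with a common law $\mu$ on $\mathbb R^m$ that is
symmetric under $x\to-x$. Put
\begin{equation}
S=\frac{X+X'}{\sqrt2},\qquad D=\frac{X-X'}{\sqrt2},\qquad
B(f,g)=\Ex[f(S)g(D)].
\end{equation}
The substitution $X'\to-X'$ shows that $B$ is a symmetric bilinear form. We
say that $\mu$ belongs to the \emph{Ginibre class} $\cG$ if $B(f,f)\ge0$ for
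every bounded measurable real function $f$. The form $B$ is continuous on
$L^2$ of the law of $S$. It therefore suffices to check positivity on a dense
subspace, and positivity then holds on all of $L^2$.

\begin{lemma}
\label{lem:class}
The class $\cG$ is closed under products, linear images, weak limits, and
normalized reweighting by $e^{-q}$, where $q$ is a nonnegative quadratic form.
It contains
(i) the law proportional to $e^{-q}$ on a lattice, for positive definite $q$;
(ii) the law of $\sqrt V G$, where $G$ is standard Gaussian and $V\ge0$ is an
independent scalar;
(iii) every symmetric infinitely divisible law.
\end{lemma}

\begin{pf}
For a product law and $f=\sum_jf_j\otimes g_j$, we have
$B(f,f)=\sum_{jk}B_1(f_j,f_k)B_2(g_j,g_k)$. This is nonnegative by the Schur
product theorem, and such functions are dense. Linear images are immediate.
For weak limits, test with bounded continuous functions. Reweighting replaces
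$f$ by $fe^{-q}$, because
\begin{equation}
q(X)+q(X')=q(S)+q(D).
\label{eq:par}
\end{equation}

(i) The map $(x,x')\mapsto(x+x',x-x')$ is a bijection onto the pairs of
lattice points that are congruent modulo twice the lattice. By
Eq.~(\ref{eq:par}), $S$ and $D$ are i.i.d.\ given the congruence class. Hence
$B(f,f)$ is an average of squares.

(ii) Suppose first that $V>0$. Given the two variances $1/a$ and $1/a'$, the
density of $(S,D)$ at $(s,s')$ is proportional to
$e^{-(a+a')(|s|^2+|s'|^2)/4}\,e^{-(a-a')s\cdot s'/2}$. Exchanging $a$ and $a'$
and averaging turns the last factor into $\cosh[(a-a')s\cdot s'/2]$. This is a
sum of the positive semidefinite kernels $(s\cdot s')^{2j}$ with nonnegative
coefficients. The case $V\ge0$ is a weak limit.

(iii) For a symmetric compound Poisson law, merge the jumps of $X$ and $X'$.
Each jump $\pm z$ adds $\pm z/\sqrt2$ to $S$ and $\pm z/\sqrt2$ to $D$, with
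independent uniform signs. Thus $S$ and $D$ are i.i.d.\ given the unsigned
jumps. Every symmetric infinitely divisible law is a weak limit of such laws.
\end{pf}

We call a law $P$ on $\C\cong\mathbb R^2$ \emph{admissible} if $P\in\cG$,
$0<\Ex|b|^2<\infty$, and $P$ is invariant under multiplication by some nonreal
number $\omega$ of modulus one. Examples are $P(b)\propto e^{-c|b|^2}$ on a
square or hexagonal lattice through the origin, and circular Gaussian scale
mixtures of finite power. Another example is a symbol whose real and imaginary
parts are i.i.d., symmetric, infinitely divisible, and of finite power. For
admissible $P$, the row law has two properties.
\begin{itemize}
\item[(A)] $\nu\in\cG$, and $t_0\equiv n^{-1}\int|u|^2\nu(du)$ is positive and
finite.
\item[(B)] $\nu$ is invariant under a group of unitary matrices that acts
irreducibly on $\C^n$ and contains a nonreal scalar.
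\end{itemize}
Property (A) follows from Lemma~\ref{lem:class}, with $t_0=\Ex|b|^2/(n+1)$.
The group in (B) is generated by $\omega$ and by the permutations of the
replicas, which act by the standard representation of the symmetric group.
The proof of Theorem~\ref{th:main} uses only Eq.~(\ref{eq:rep}), (A), and (B).

For $\bm R\succeq0$, let $\langle\cdot\rangle_{\bm R}$ denote the average with
weight $\exp(-\Tr\bm u^\dag\bm R\bm u)$. The group in (B), acting on all rows
at once, preserves this weight. Schur's lemma and $\omega^2\ne1$ give
\begin{equation}
\langle u_{ka}u_{lb}^*\rangle_{\bm R}=M_{kl}(\bm R)\,\delta_{ab},\qquad
\langle u_{ka}u_{lb}\rangle_{\bm R}=0 .
\label{eq:cov}
\end{equation}
The matrix $\bm M(\bm R)$ is positive definite, and the gradient of $E_n$ is
$n\bm M$. For one antenna with $\bm R=\lambda\ge0$ we write
$\varepsilon(\lambda)$ for $E_n$ and $t(\lambda)$ for $\bm M$. Thus
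$\varepsilon'=nt$ and $t(0)=t_0$. Both functions are continuous for
$\lambda\ge0$ and smooth for $\lambda>0$.

\subsection{Bound for arbitrary eigenvectors}

\begin{lemma}
\label{lem:gauss}
Let the law of $X$ belong to $\cG$ and have finite covariance. Let $G$ be a
centered Gaussian vector with the same covariance. For every real quadratic
form $q$, definite or not,
\begin{equation}
\Ex e^{q(X)}\ge\Ex e^{q(G)} .
\end{equation}
\end{lemma}

\begin{pf}
Let $f=\min(e^q,c)$ for a constant $c>0$. By Eq.~(\ref{eq:par}) and the
Cauchy--Schwarz inequality for $B$,
\[
\left(\Ex e^{q(X)}\right)^2=\Ex e^{q(S)}e^{q(D)}\ge B(f,f)\ge
\frac{B(f,1)^2}{B(1,1)}=\left(\Ex f(S)\right)^2 .
\]
Letting $c\to\infty$ gives $\Ex e^{q(X)}\ge\Ex e^{q(S)}$. The law of $S$ is
again in $\cG$, by Lemma~\ref{lem:class}. Iteration gives
$\Ex e^{q(X)}\ge\Ex e^{q(S_j)}$, where $S_j$ is the sum of $2^j$ independent
copies of $X$ divided by $2^{j/2}$. The central limit theorem gives
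$\Ex e^{q(X)}\ge\Ex\min(e^{q(G)},c)$ for every $c$, and we let $c\to\infty$
again.
\end{pf}

We apply the lemma after reweighting the replicas by a reference channel
$\bm R_0$. The difference $\bm R-\bm R_0$ will have eigenvalues of both signs,
which is why indefinite forms are needed.

\begin{proposition}
\label{pr:tangent}
Let $P$ be admissible, let $\bm R,\bm R_0\succeq0$, and put
$\bm M_0=\bm M(\bm R_0)$. Then $\bm M_0^{-1}+\bm R-\bm R_0$ is positive
definite, and
\begin{equation}
E_n(\bm R)\le E_n(\bm R_0)+n\ln\det\left[\bm I+\bm M_0(\bm R-\bm R_0)\right].
\label{eq:tangent}
\end{equation}
\end{proposition}

\begin{pf}
By Lemma~\ref{lem:class}, the law of $\bm u$ under
$\langle\cdot\rangle_{\bm R_0}$ belongs to $\cG$. By Eq.~(\ref{eq:cov}), the
Gaussian matrix $\bm g$ with the same covariance has $n$ independent circular
columns of covariance $\bm M_0$. Lemma~\ref{lem:gauss} yields
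\[
e^{E_n(\bm R_0)-E_n(\bm R)}
=\left\langle e^{-\Tr\bm u^\dag(\bm R-\bm R_0)\bm u}\right\rangle_{\bm R_0}
\ge\Ex e^{-\Tr\bm g^\dag(\bm R-\bm R_0)\bm g}.
\]
The left side is finite. The Gaussian integral is finite only when
$\bm M_0^{-1}+\bm R-\bm R_0$ is positive definite, and it then equals
$\det[\bm I+\bm M_0(\bm R-\bm R_0)]^{-n}$.
\end{pf}

For diagonal $\bm R_0$, the right side of Eq.~(\ref{eq:tangent}) has the form
of the adaptive Thouless--Anderson--Palmer free energy \cite{OW}. Here we take
$\bm R_0=\lambda\bm I$ and obtain
\begin{equation}
\frac{E_n(\bm R)}{K}\le\cE_n(\bm R)\equiv
\inf_{\lambda\ge0}\left\{\varepsilon(\lambda)+ng(\lambda)\right\},\qquad
g(\lambda)\equiv\frac1K\ln\det\left[\bm I+t(\lambda)(\bm R-\lambda\bm I)\right].
\label{eq:E}
\end{equation}
The quantity $\cE_n$ depends only on the spectrum of $\bm R$.

Two scalar facts follow from Proposition~\ref{pr:tangent} with $K=1$. The
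choice $\bm R=0$ shows that $\gamma(\lambda)\equiv1/t(\lambda)-\lambda$ is
positive. Expansion of Eq.~(\ref{eq:tangent}) to second order in
$\bm R-\lambda$ shows that $t'\le-t^2$. In particular,
\begin{equation}
t(\lambda)\le t_0,\qquad \gamma'(\lambda)\ge0,\qquad\gamma(\lambda)\ge1/t_0 .
\end{equation}

To identify $\cE_n$ with the matrix integration formula, define
\begin{equation}
\widehat G(\lambda)=\sup_s\frac1K\ln\det\left[\bm I+s(\bm R-\lambda\bm I)\right],
\end{equation}
where $s$ ranges over the real numbers for which the matrix is positive
definite. This is the Legendre transform of the function $G$ of
Refs.~\cite{MPR,GM,HTK}, evaluated for the eigenvalue distribution of $\bm R$.
Differentiation gives
\begin{equation}
\frac{d}{d\lambda}(\varepsilon+ng)=n(t'+t^2)\,\psi(\lambda),\qquad
\psi(\lambda)\equiv\frac1K\Tr\left\{(\bm R-\lambda\bm I)
\left[\bm I+t(\bm R-\lambda\bm I)\right]^{-1}\right\}.
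\end{equation}
Let $\lambda_{\min}$ be the smallest eigenvalue of $\bm R$. We have
$\psi\ge0$ for $\lambda\le\lambda_{\min}$ and $\psi\le0$ for
$\lambda\ge\|\bm R\|$. Since $t'+t^2\le0$, the infimum in Eq.~(\ref{eq:E}) is
attained between these two points. Starting from a minimizer, we can move in
the direction given by the sign of $\psi$, without increasing
$\varepsilon+ng$, until $\psi$ vanishes. Hence there is a minimizer
$\lambda_*\in[\lambda_{\min},\|\bm R\|]$ with $\psi(\lambda_*)=0$. It is
positive unless $\bm R=0$, because $\psi(0)>0$ for $\bm R\ne0$.

The equation $\psi(\lambda_*)=0$ says that $s=t(\lambda_*)$ is a stationary
point of the concave function that defines $\widehat G(\lambda_*)$. Thus
$g(\lambda_*)=\widehat G(\lambda_*)$, while $g\le\widehat G$ everywhere.
Therefore
\begin{equation}
\cE_n(\bm R)=\min_{\lambda\ge0}
\left\{\varepsilon(\lambda)+n\widehat G(\lambda)\right\}.
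\label{eq:RS}
\end{equation}
After division by $n$, this is the replica-symmetric formula of
Refs.~\cite{TUK,HTK}, with $\varepsilon(\lambda)/n$ in place of the mutual
information of the scalar channel.

\subsection{Average over unitary matrices}

We now show that Haar eigenvectors attain the bound. For a Hermitian
$n\times n$ matrix $\bm\Lambda\succeq0$, put
\begin{equation}
\phi(\bm\Lambda)=-\ln\int\nu(du)\,e^{-u\bm\Lambda u^\dag},
\end{equation}
and let $\nu_{\bm\Lambda}$ be the corresponding reweighted law. The next lemma
replaces the assumption of replica symmetry. Its role is that of the result of
van Hemmen and Palmer \cite{vHP} for the Sherrington--Kirkpatrick model. The
proof integrates a comparison of covariances, in the spirit of
Ref.~\cite{GSV}.

\begin{lemma}
\label{lem:RS}
If $\bm\Lambda\succeq0$ has eigenvalues $\lambda_1,\ldots,\lambda_n$ and
$\bm\Lambda'\succeq0$, then
\begin{equation}
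\phi(\bm\Lambda)\ge\frac1n\sum_{j=1}^n\varepsilon(\lambda_j),\qquad
|\phi(\bm\Lambda)-\phi(\bm\Lambda')|\le nt_0\|\bm\Lambda-\bm\Lambda'\| .
\end{equation}
\end{lemma}

\begin{pf}
For positive definite $\bm\Lambda$, the law $\nu_{\bm\Lambda}$ belongs to
$\cG$ and has moments of all orders. For real linear forms $l_1,l_2$ we have
$l_i(S)l_i(D)=[l_i(X)^2-l_i(X')^2]/2$, so that
\[
0\le B(l_1l_2,l_1l_2)=\tfrac12\Cov(l_1^2,l_2^2).
\]
Any two nonnegative quadratic forms are therefore positively correlated under
$\nu_{\bm\Lambda}$. Differentiating with respect to $\bm\Lambda$, we see that
the mean of a nonnegative quadratic form cannot increase when $\bm\Lambda$
increases in the order $\succeq$. Dominated convergence extends this to
singular $\bm\Lambda$. In particular $\int|u|^2d\nu_{\bm\Lambda}\le nt_0$,
which gives the second inequality.

For the first, let $\bm\Lambda_\lambda$ be obtained from $\bm\Lambda$ by
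replacing each $\lambda_j$ with $\min(\lambda_j,\lambda)$. Let
$\bm\Pi_\lambda$ project onto the eigenvectors with $\lambda_j>\lambda$. Since
$\lambda\bm I\succeq\bm\Lambda_\lambda$, for all but finitely many $\lambda$,
\[
\frac{d}{d\lambda}\phi(\bm\Lambda_\lambda)
=\int u\bm\Pi_\lambda u^\dag\,d\nu_{\bm\Lambda_\lambda}
\ge\int u\bm\Pi_\lambda u^\dag\,d\nu_{\lambda\bm I}
=t(\lambda)\,\#\{j:\lambda_j>\lambda\}.
\]
Integrate over $\lambda\ge0$ and use $\varepsilon'=nt$ and
$\varepsilon(0)=0$.
\end{pf}

An overline will denote the average over a Haar unitary matrix $\bm U$. Define
\begin{equation}
\Delta=2n+\tfrac32n^2\ln\left(1+2Kt_0\|\bm R\|\right).
\label{eq:Delta}
\end{equation}

\begin{proposition}
\label{pr:haar}
Let $P$ be admissible, $K\ge n$, and $\bm R\succeq0$. Then
$\overline{\exp[-E_n(\bm U^\dag\bm R\bm U)]}\le\exp[-K\cE_n(\bm R)+\Delta]$.
\end{proposition}

\begin{pf}
For fixed $\bm u$, the matrix $\bm U\bm u$ has the law of
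$\bm V(\bm u^\dag\bm u)^{1/2}$, where $\bm V$ is a uniformly distributed
$K\times n$ matrix with orthonormal columns. We insert this in
Eq.~(\ref{eq:rep}) and then average over the independent rows of $\bm u$. The
result is
\begin{equation}
\overline{e^{-E_n(\bm U^\dag\bm R\bm U)}}
=\Ex_{\bm V}\,e^{-K\phi(\bm V^\dag\bm R\bm V)} .
\label{eq:swap}
\end{equation}

We first bound a probability for a single column. Fix $\lambda\ge0$ and put
$\delta=1/(Kt_0)$. The matrix
$\bm A=\bm I+t(\lambda)(\bm R-\lambda\bm I)$ is positive definite, and its
norm is at most $1+t_0\|\bm R\|$. Let $\bm v$ be uniform on the unit sphere of
a subspace of dimension $K-j$, and let $\bm A'$ be the compression of $\bm A$
to that subspace. Evaluating a Gaussian integral in polar coordinates gives
$\Ex(\bm v^\dag\bm A\bm v)^{-(K-j)}=1/\det\bm A'$. Interlacing of eigenvalues
gives $\det\bm A'\ge\det\bm A/\|\bm A\|^j$. If
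$\bm v^\dag\bm R\bm v\le\lambda+\delta$, then
$\bm v^\dag\bm A\bm v\le1+1/K$. Markov's inequality therefore yields
\begin{equation}
\Pr\left(\bm v^\dag\bm R\bm v\le\lambda+\delta\right)
\le e\,(1+t_0\|\bm R\|)^j\,e^{-Kg(\lambda)} .
\label{eq:ball}
\end{equation}

The Hermitian $n\times n$ matrices form a real space of dimension $n^2$. By
comparison of volumes, the set of $\bm\Lambda\succeq0$ with
$\|\bm\Lambda\|\le\|\bm R\|$ contains a $\delta$-net, in operator norm, of at
most $(1+2\|\bm R\|/\delta)^{n^2}$ points. Fix a net point $\bm\Lambda$ with
eigenvalues $\lambda_j$, and consider the event
$\|\bm V^\dag\bm R\bm V-\bm\Lambda\|\le\delta$. The law of $\bm V$ is
invariant under unitary multiplication from the right. To bound the
probability of the event we may thus take $\bm\Lambda$ diagonal.

On the event, the $j$th column satisfies
$\bm v_j^\dag\bm R\bm v_j\le\lambda_j+\delta$. Each column is uniform on the
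unit sphere orthogonal to the preceding ones. Applying Eq.~(\ref{eq:ball})
successively, we find that the event has probability at most
\[
e^n(1+t_0\|\bm R\|)^{n(n-1)/2}\exp\Bigl[-K\sum_jg(\lambda_j)\Bigr].
\]
By Lemma~\ref{lem:RS}, the integrand of Eq.~(\ref{eq:swap}) on this event is
at most $e^n\exp[-(K/n)\sum_j\varepsilon(\lambda_j)]$. By Eq.~(\ref{eq:E}),
$\varepsilon(\lambda_j)+ng(\lambda_j)\ge\cE_n(\bm R)$ for every $j$. Each net
point thus contributes at most
$e^{2n}(1+t_0\|\bm R\|)^{n^2/2}e^{-K\cE_n(\bm R)}$. Summing over the net
proves the claim.
\end{pf}

\subsection{Main results}

\begin{theorem}
\label{th:main}
Let $P$ be admissible, let $K\ge n\ge1$ be integers, and let $\bm R\succeq0$
be any $K\times K$ matrix. With $\cE_n$ and $\Delta$ given by
Eqs.~(\ref{eq:RS}) and (\ref{eq:Delta}),
\begin{equation}
K\cE_n(\bm R)-\Delta\;\le\;\overline{E_n(\bm U^\dag\bm R\bm U)}\;\le\;
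\max_{\bm U\ \mathrm{unitary}}E_n(\bm U^\dag\bm R\bm U)\;\le\;K\cE_n(\bm R).
\end{equation}
For Haar distributed $\bm U$ and every $x>0$, the probability that
$E_n(\bm U^\dag\bm R\bm U)<K\cE_n(\bm R)-\Delta-x$ is at most $e^{-x}$.
\end{theorem}

\begin{pf}
The upper bound is Eq.~(\ref{eq:E}), since $\cE_n$ depends only on the
spectrum. The other statements follow from Proposition~\ref{pr:haar} by the
inequalities of Jensen and Markov.
\end{pf}

We add three comments. First, the theorem both verifies the matrix integration
formula for Haar eigenvectors and identifies it as the optimum over all
eigenvectors. If Eq.~(\ref{eq:RS}) has several saddle points, the global
minimum is the correct one for both purposes. The error per antenna is
$O(K^{-1}\ln K)$ for fixed $n$ and bounded $\|\bm R\|$.

Second, the case $n=1$ applied to $\bm R/\varrho$ gives the same conclusion
for the expurgated function of each real order $\varrho\ge1$.

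Third, for Gaussian inputs every choice of eigenvectors attains the bound. For
all other admissible inputs, near optimality forces the resolvent of $\bm R$
to be delocalized in the following sense.

\begin{theorem}
\label{th:loss}
Let $P$ be admissible and not Gaussian, and let $n\ge1$ be an integer. There
is a function $c(\lambda)>0$, depending only on $P$ and $n$ and bounded away
from zero on compact subsets of $(0,\infty)$, with the following property. Let
$\bm R\succeq0$ be nonzero and put
$\bm N=[\gamma(\lambda_*)\bm I+\bm R]^{-1}$. For every collection ${\cal M}$
of disjoint pairs of distinct antennas,
\begin{equation}
K\cE_n(\bm R)-E_n(\bm R)\ge c(\lambda_*)\sum_{\{k,l\}\in{\cal M}}|N_{kl}|^4 .
\end{equation}
\end{theorem}

The proof, given in the Appendix, applies Proposition~\ref{pr:tangent} to a
reference channel made of $2\times2$ blocks. Only the reference channel is
expanded, so the off-diagonal part of $\bm R$ need not be small.

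%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Precoder Design}
\label{sec:precoder}

Suppose that the transmitter knows $\bm H$ and sends $\bm T\bm b$, where the
$K\times K$ precoder satisfies $\Tr\bm T\bm T^\dag\le K$. Write
$\bm H^\dag\bm H/\sigma^2=\bm W\bm h\bm W^\dag$, with $\bm W$ unitary and
$\bm h=\diag(h_1,\ldots,h_K)$. Define
\begin{equation}
\cE_n^{\rm opt}=\max_{p_k\ge0,\ \sum_kp_k\le K}\ \min_{\lambda\ge0}
\left\{\varepsilon(\lambda)+\frac nK\sum_{k=1}^K
\ln\left[t(\lambda)\left(\gamma(\lambda)+h_kp_k\right)\right]\right\}.
\label{eq:opt}
\end{equation}
The inner minimum is $\cE_n(\diag(h_kp_k))$. As a minimum of continuous
concave functions, it is concave and upper semicontinuous in
$(p_1,\ldots,p_K)$. The maximum is therefore attained. The precoder is built
as follows.
\begin{itemize}
\item (Step 1) Tabulate the single-antenna functions $\varepsilon(\lambda)$
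and $t(\lambda)$.
\item (Step 2) Find a maximizer $(p_k)$ of the concave program
(\ref{eq:opt}).
\item (Step 3) Draw a Haar unitary $\bm U$ and set
$\bm T=\bm W\diag(\sqrt{p_k})\,\bm U$.
\end{itemize}

\begin{corollary}
For admissible $P$ and integers $K\ge n\ge1$, no precoder gives a value of
$E_n$ above $K\cE_n^{\rm opt}$. With probability at least $1-e^{-x}$, the
precoder of Steps 1--3 gives at least $K\cE_n^{\rm opt}-\Delta-x$, where
$\Delta$ is evaluated at $\|\bm R\|=K\max_kh_k$.
\end{corollary}

\begin{pf}
For any precoder put $\bm Q=\bm W^\dag\bm T\bm T^\dag\bm W$, so that
$\sum_kQ_{kk}\le K$. For $\gamma>0$, Hadamard's inequality gives
\[
\det\left(\gamma\bm I+\bm T^\dag\bm W\bm h\bm W^\dag\bm T\right)
=\det\left(\gamma\bm I+\bm h^{1/2}\bm Q\bm h^{1/2}\right)
\le\prod_k(\gamma+h_kQ_{kk}).
\]
Equation~(\ref{eq:E}) now gives the upper bound. For the constructed precoder
the cross-correlation matrix is $\bm U^\dag\diag(h_kp_k)\bm U$, and
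Theorem~\ref{th:main} applies.
\end{pf}

Thus a search over the right singular vectors can improve on a random draw
only by a logarithmic term.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Examples}
\label{sec:ex}

\subsection{Chain-like and other sparse correlation}

\begin{corollary}
\label{co:sparse}
Let $P$ be admissible and not Gaussian, and let $n\ge1$ be an integer. Suppose
that $\bm R\succeq0$ has at most $k_0$ nonzero off-diagonal entries in each
row, that $\Tr\bm R\ge\alpha K$ with $\alpha>0$, and that
$\|\bm R\|\le\beta$. Then
\begin{equation}
K\cE_n(\bm R)-E_n(\bm R)\ge c'\sum_{k\ne l}|R_{kl}|^4 ,
\end{equation}
where $c'>0$ depends only on $P$, $n$, $k_0$, $\alpha$, and $\beta$.
\end{corollary}

\begin{pf}
Write $\gamma=\gamma(\lambda_*)$. The equation $\psi(\lambda_*)=0$ reads
$\lambda_*\Tr\bm N=\Tr\bm R\bm N$. Hence
$\lambda_*\ge\alpha\gamma/(\gamma+\beta)\ge\alpha/(1+t_0\beta)$. Also
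$\lambda_*\le\beta$. So $c(\lambda_*)$ is bounded below and $\gamma$ is
bounded above.

Fix a row $k$, and let $j\ne k$ maximize $|R_{kj}|$. The entry $N_{kk}$ is at
least the corresponding entry of the inverse of the $\{k,j\}$ principal
submatrix of $\gamma\bm I+\bm R$. Together with
$(\gamma\bm I+\bm R)\bm N=\bm I$, this gives
\[
-\sum_{l\ne k}R_{kl}N_{lk}=(\gamma+R_{kk})N_{kk}-1
\ge\frac{|R_{kj}|^2}{(\gamma+\beta)^2}.
\]
If $R_{kj}\ne0$, some $l\ne k$ with $R_{kl}\ne0$ therefore has
$|N_{kl}|\ge|R_{kj}|/[k_0(\gamma+\beta)^2]$. Consequently the sum of
$|N_{kl}|^4$ over the edges of the graph of $\bm R$ is at least a constant
times $\sum_{k\ne l}|R_{kl}|^4$. Greedy coloring splits these edges into at
most $2k_0-1$ collections of disjoint pairs. Apply Theorem~\ref{th:loss} to
the collection with the largest sum.
\end{pf}

The correlation studied numerically in Ref.~\cite{HTK} is
$\bm R=\chi(\bm I+\rho\bm C)$, where $\bm C$ is the adjacency matrix of a
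chain and $|\rho|\le1/2$. For the inputs of Corollary~\ref{co:sparse} and
every $\chi>0$, the loss is at least $c''\rho^4(K-1)$, with $c''>0$
independent of $K$ and $\rho$. The matrix integration formula thus strictly
overestimates $E_n/K$ in the large-system limit, for every $\rho\ne0$ in this
range.

\subsection{Kronecker channel}

Let $\bm H=\sqrt{\Rr}\,\bm\Xi\sqrt{\Rt}$, where the entries of $\bm\Xi$ are
independent circular Gaussians of variance $1/L$. The matrices $\Rr$ and $\Rt$
are arbitrary positive semidefinite matrices with unit diagonal. Let
$E_n^{\rm Kr}(\Rt)$ be the average of $E_n(\bm R)$ over $\bm\Xi$.

\begin{corollary}
For admissible $P$ and integers $K\ge n\ge1$,
\begin{equation}
E_n^{\rm Kr}(\Rt)\le K\,\Ex_{\bm\Xi}\,\cE_n(\bm R)\le
\overline{E_n^{\rm Kr}(\bm U^\dag\Rt\bm U)}
+2n+\tfrac32n^2\ln\left(1+2K^2t_0/\sigma^2\right).
\end{equation}
\end{corollary}

\begin{pf}
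The first inequality is Eq.~(\ref{eq:E}) for each realization of $\bm\Xi$.
Since $\bm\Xi\bm U^\dag$ has the law of $\bm\Xi$ and is independent of
$\bm U$, replacing $\Rt$ with $\bm U^\dag\Rt\bm U$ has the same effect in law
as replacing $\bm R$ with $\bm U^\dag\bm R\bm U$. Apply Theorem~\ref{th:main}.
Then use the concavity of $\Delta$ in $\|\bm R\|$ and
$\Ex\|\bm R\|\le\Ex\Tr\bm R=K/\sigma^2$.
\end{pf}

The middle term is the result of applying matrix integration to the whole
cross-correlation matrix, as in Ref.~\cite{THK}. For these inputs and orders
it never underestimates the performance of the Kronecker channel.

\subsection{Uniform constellations}

Theorem~\ref{th:main} does not extend to all inputs. For QPSK of unit power
and $n=1$,
\[
\varepsilon(\lambda)=2\ln\frac{2}{1+e^{-\lambda/2}}
=\frac\lambda2-\frac{\lambda^2}{16}+O(\lambda^3).
\]
Take $\bm R=\diag(a,0)$, for which
$\widehat G(\lambda)=-\frac12\ln[4\lambda(a-\lambda)/a^2]$ on $(0,a)$. The
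choice $\lambda=a/2-a^2/8$ shows that twice the right side of
Eq.~(\ref{eq:RS}) is at most $a/2-3a^2/32+O(a^3)$. For small $a$ this is less
than $E_1(\bm R)=\varepsilon(a)$. Direct sums make the violation proportional
to $K$. This example concerns the cutoff rate and does not contradict the
expansion of the mutual information in Ref.~\cite{HTK}.

Away from low SNR, however, uniform quadrature amplitude modulation (QAM)
behaves almost like a lattice Gaussian input.

\begin{proposition}
\label{pr:qam}
Let $P$ be uniform on a square grid of $m^2$ points, $m\ge2$, with spacing
$d$. Let $\bm R\succeq0$ have smallest eigenvalue $\lambda_{\min}$. For QPSK
of unit power ($m=2$, $d^2=2$), put
$\epsilon=\frac8{31}e^{-2\lambda_{\min}}$. Otherwise assume
$d^2\lambda_{\min}\ge3$ and put $\epsilon=9e^{-d^2\lambda_{\min}}$. Then
\begin{equation}
\max_{\bm U\ \mathrm{unitary}}E_1(\bm U^\dag\bm R\bm U)
-\overline{E_1(\bm U^\dag\bm R\bm U)}\le K\epsilon+\Delta ,
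\end{equation}
where $\Delta$ is given by Eq.~(\ref{eq:Delta}) with $n=1$ and a constant
$t_0$ that depends only on the constellation.
\end{proposition}

\begin{pf}
Here $\bm u=(\bm b^0-\bm b^1)/2=d\bm k/2$. The $2K$ real coordinates of
$\bm k$ are independent and take the integer value $j$ with probability
$m^{-1}(1-|j|/m)_+$. Put $y=e^{-d^2\lambda_{\min}/4}$ and $z=(1-1/m)y$. In
both cases of the statement, $z\le1/2$. For a weight $a$ on $\mathbb Z$,
define
\[
Z[a]=\sum_{\bm k\in\mathbb Z^{2K}}f(\bm k)\prod_{i=1}^{2K}a(k_i),\qquad
f(\bm k)=\exp\left[-\frac{d^2}{4}\bm k^\dag
(\bm R-\lambda_{\min}\bm I)\bm k\right].
\]
We compare three weights:
\[
a_0(j)=z^{j^2}\,1_{\{|j|\le1\}},\qquad
a_1(j)=(1-|j|/m)_+\,y^{j^2},\qquad a_2(j)=z^{j^2}.
\]
Up to factors independent of $\bm R$, the sum $Z[a_1]$ is $e^{-E_1(\bm R)}$,
and $Z[a_2]$ is the right side of Eq.~(\ref{eq:rep}) for the row law
proportional to $(1-1/m)^{|k|^2}$ on the square lattice. This row law
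satisfies (A) and (B), so Theorem~\ref{th:main} applies to it.

For $s=1,2$ we have $a_0\le a_s\le a_0*\mu_s$, where $\mu_s(0)=1$,
$\mu_s(\pm1)=0$, and $\mu_s(j)=a_s(j)$ for $|j|\ge2$. The function $f$ is the
characteristic function of a real Gaussian vector $\bm g$. Since
$1+2z\cos g_i\ge0$, every shift $\bm k'$ satisfies
\[
\sum_{\bm k}f(\bm k+\bm k')\prod_ia_0(k_i)
=\Ex\Bigl[\cos(\bm g\cdot\bm k')\prod_i(1+2z\cos g_i)\Bigr]\le Z[a_0].
\]
It follows that
\[
0\le\ln Z[a_s]-\ln Z[a_0]\le2K\ln\sum_j\mu_s(j)\le K\epsilon_s,\qquad
\epsilon_s\equiv4\sum_{j\ge2}a_s(j).
\]
These bounds also hold for every $\bm U^\dag\bm R\bm U$. Hence
$\ln Z[a_1]-\ln Z[a_2]$ always lies in an interval of length
$K(\epsilon_1+\epsilon_2)$ that does not depend on $\bm U$.
Theorem~\ref{th:main} now gives the claim with $\epsilon_1+\epsilon_2$ in
place of $\epsilon$.

Finally, $\sum_{j\ge2}x^{j^2}\le x^4/(1-x^5)\le\frac{32}{31}x^4$ for
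$0\le x\le1/2$. For QPSK, $\epsilon_1=0$ and $z^4=e^{-2\lambda_{\min}}/16$. In
the other case $y\le1/2$, and
$\epsilon_1+\epsilon_2\le\frac{256}{31}y^4\le9e^{-d^2\lambda_{\min}}$.
\end{pf}

For example, suppose that every eigenmode has an SNR of at least $4$, about
6 dB. In the large-system limit with bounded $\|\bm R\|$, no unitary precoder
then improves the QPSK cutoff rate of a random one by more than $10^{-4}$ nats
per antenna.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Summary}
\label{sec:sum}

For admissible inputs and positive integer replica numbers, the matrix
integration formula gives the best performance available to any matrix with a
given spectrum, up to a logarithmic term in the total. This holds at all noise
levels and correlation strengths, and it determines the asymptotically optimal
linear precoder for the corresponding Gallager functions. For non-Gaussian
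admissible inputs, sparse correlation loses at least a constant times the sum
of the fourth powers of its off-diagonal entries. For uniform square QAM the
optimality of random eigenvectors holds for the cutoff rate with the explicit
error of Proposition~\ref{pr:qam}.

The proof needs an actual probability law on the replicas, and so gives no
information about noninteger $n$. In particular, we have not settled whether
the inequality suggested in Ref.~\cite{HTK} holds for the mutual information
of QPSK at all correlation strengths.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix*
\section{Perturbative expansion of the reference channel}

We prove Theorem~\ref{th:loss}. Write $\lambda=\lambda_*>0$, $t=t(\lambda)$,
and $\gamma=\gamma(\lambda)$, so that $\gamma+\lambda=1/t$. The constants
below depend only on $P$, $n$, and $\lambda$, and are uniform for $\lambda$ in
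compact subsets of $(0,\infty)$.

\subsection{Reduction to pairs of antennas}

For a matrix $\bm R_0\succeq0$ of any size $K_0$, define
\begin{equation}
F(\bm R_0)=K_0\,\varepsilon(\lambda)
+n\ln\det\left[t(\gamma\bm I+\bm R_0)\right]-E_n(\bm R_0).
\end{equation}
This function is additive over direct sums, and
$F(\bm R)=K\cE_n(\bm R)-E_n(\bm R)$. Put
\[
\bm N_0=(\gamma\bm I+\bm R_0)^{-1},\qquad\bm M_0=\bm M(\bm R_0),\qquad
\bm Y=\bm M_0^{-1}-\bm N_0^{-1}.
\]
For $K_0=K$ we have $\bm M_0^{-1}+\bm R-\bm R_0=\bm N^{-1}+\bm Y$, and
Proposition~\ref{pr:tangent} becomes
\begin{eqnarray}
F(\bm R)&\ge&F(\bm R_0)+n\ln\det(\bm I+\bm N_0\bm Y)
-n\ln\det(\bm I+\bm N\bm Y)\nonumber\\
&\ge&F(\bm R_0)+n\ln\det(\bm I+\bm N_0\bm Y)-n\Tr\bm N\bm Y .
\label{eq:blocks}
\end{eqnarray}
The second step uses $\ln x\le x-1$. The eigenvalues of $\bm I+\bm N\bm Y$ are
positive because it is the product of the positive definite matrices $\bm N$
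and $\bm N^{-1}+\bm Y$.

Choose $\bm R_0$ block diagonal, with a $2\times2$ block for each pair in
${\cal M}$ and the scalar $\lambda$ at every other antenna. Then $\bm N_0$,
$\bm M_0$, and $\bm Y$ are block diagonal, and the last line of
Eq.~(\ref{eq:blocks}) is a sum over blocks. The scalar blocks contribute zero.
It remains to choose the block of a pair $\{k,l\}$ so that its contribution is
at least $c(\lambda)|N_{kl}|^4$.

From now on $\bm R_0$, $\bm N_0$, $\bm M_0$, and $\bm Y$ refer to this block,
and $\bm N'$ is the corresponding block of $\bm N$. Note that
$\|\bm N'\|\le1/\gamma$. If $\bm N_0$ is close to $t\bm I$, then $\bm R_0$ is
close to $\lambda\bm I$ and is positive definite. There $F$ is a smooth
function of $\lambda$ and $\bm N_0$. Since the gradient of $E_n$ is
$n\bm M_0$, the gradient of $F$ with respect to $\bm N_0$ is
\[
\nabla F=n\bm N_0^{-1}(\bm M_0-\bm N_0)\bm N_0^{-1}.
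\]
It vanishes at $\bm N_0=t\bm I$, and nearby
$\bm Y=-\nabla F/n+O(\|\nabla F\|^2)$. The contribution of the block to
Eq.~(\ref{eq:blocks}) is therefore
\begin{equation}
F+\Tr\left[\nabla F\,(\bm N'-\bm N_0)\right]+O(\|\nabla F\|^2).
\label{eq:contrib}
\end{equation}

\subsection{Expansion for two antennas}

Parametrize
\[
\bm N_0=t\begin{pmatrix}1+\delta_1&\zeta\\ \zeta^*&1+\delta_2\end{pmatrix},
\qquad\zeta=xe^{i\varphi}.
\]
Let $p_{\bm N_0}$ be the density of a $2\times n$ matrix with independent
circular Gaussian columns of covariance $\bm N_0$. Because
$\bm N_0^{-1}-t^{-1}\bm I=\bm R_0-\lambda\bm I$,
\begin{equation}
e^{F}=\int\frac{p_{\bm N_0}}{p_{t\bm I}}\;
d(\nu_{\lambda\bm I}\otimes\nu_{\lambda\bm I}).
\end{equation}
Regard each row as a vector in $\mathbb R^{2n}$, scaled so that its covariance
under $\nu_{\lambda\bm I}$ is the identity. In these coordinates the Gaussian
density satisfies
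\[
\partial_{\delta_i}p=\frac12\sum_a\partial_{ia}^2p,\qquad
\partial_xp=\sum_{ab}J_{ab}\,\partial_{1a}\partial_{2b}\,p ,
\]
where $\bm J$ is the orthogonal matrix that represents the phase $\varphi$.

Consider a Taylor coefficient of $e^F$ of order $j_i$ in $\delta_i$ and of
total order $j$ in the real and imaginary parts of $\zeta$. It is a sum of
products of two means of Hermite polynomials, of degrees $2j_1+j$ and
$2j_2+j$. Such a mean vanishes in odd degree by symmetry, and in degree two
because the covariance is the identity. In degree four it is the fourth
cumulant $\kappa_{abcd}$. Thus, at $\delta_1=\delta_2=0$,
\begin{equation}
F=\frac{\kappa_\varphi}{24}x^4+O(x^6),\qquad
\partial_xF=\frac{\kappa_\varphi}{6}x^3+O(x^5),\qquad
\partial_{\delta_i}F=O(x^4),\qquad\|\nabla F\|=O(x^3),
\end{equation}
where
\[
\kappa_\varphi=\sum\kappa_{abcd}\,J_{aa'}J_{bb'}J_{cc'}J_{dd'}\,
\kappa_{a'b'c'd'} .
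\]
Take $\delta_1=\delta_2=0$ and let $\varphi$ be the phase of $N_{kl}$. The
contribution (\ref{eq:contrib}) becomes
\[
\frac{\kappa_\varphi}{6t}\,|N_{kl}|\,x^3+O(x^4).
\]
We show next that $\kappa_\varphi\ge\kappa_0^2$ for a positive continuous
function $\kappa_0$ of $\lambda$. Choose $x=c_1|N_{kl}|$ with a sufficiently
small constant $c_1>0$. Since $|N_{kl}|\le1/\gamma$, the expansion is valid,
and the contribution is at least $c(\lambda)|N_{kl}|^4$, as required.

\subsection{Positivity of the fourth-order coefficient}

View $\kappa$ as the self-adjoint operator
$(\kappa\bm Q)_{ab}=\sum_{cd}\kappa_{abcd}Q_{cd}$ on real symmetric matrices.
The vectors $S$ and $D$ are uncorrelated, and
$\Cov(S_aS_b,D_cD_d)=\kappa_{abcd}/2$. For $f(s)=s^T\bm Qs-\Tr\bm Q$ this
gives
\[
\Tr(\bm Q\,\kappa\bm Q)=2B(f,f)\ge0 ,
\]
so $\kappa$ is positive semidefinite. The matrix $\kappa\bm I$ is invariant
under the group in (B). As in Eq.~(\ref{eq:cov}), it must be a multiple
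$\kappa_0\bm I$ of the identity.

The number $\kappa_\varphi$ is the trace of the product of $\kappa$ with its
conjugate under $\bm Q\mapsto\bm J\bm Q\bm J^T$. Both operators are positive
semidefinite, and both have the eigenvector $\bm I$ with eigenvalue
$\kappa_0$. Hence $\kappa_\varphi\ge\kappa_0^2$.

Suppose that $\kappa_0=0$. In every orthonormal basis we have
$2n\kappa_0=\sum_{ab}\kappa_{aabb}$, and each term
$\kappa_{aabb}=\kappa_{abab}$ is nonnegative. So every linear form $l$ of unit
variance has zero fourth cumulant, which means $B(l^2-1,l^2-1)=0$. The
Cauchy--Schwarz inequality gives $B(l^2-1,g)=0$ for all bounded $g$. Taking
$g=\cos(\sqrt2\,\xi l)$ shows that the characteristic function $\theta(\xi)$
of $l$ satisfies $\theta'^2-\theta\theta''=\theta^2$. Therefore
$\theta=e^{-\xi^2/2}$.

It follows that $\nu_{\lambda\bm I}$ is Gaussian, and hence so is $\nu$. The
difference $b^0-b^1$ of two independent symbols is a linear function of a row
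of $\bm u$, so it is Gaussian too. By Cram\'er's theorem $P$ is Gaussian,
contrary to the hypothesis. Thus $\kappa_0>0$. It is continuous in $\lambda>0$
because the moments of $\nu_{\lambda\bm I}$ are. This completes the proof of
Theorem~\ref{th:loss}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
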